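# Level Repulsion and the Singularity of Parametric Spectral Correlations: a Short Proof for Stationary Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the singularity of the level velocity correlation $C(\varphi)$ predicted by Guarneri, Życzkowski, Zakrzewski, Molinari and Casati. It applies to stationary ensembles of matrices of fixed rank, periodic and analytic in $\varphi$, with repulsion exponent $\beta>0$, under a moment bound and a genericity condition on close encounters of levels. One application of dominated convergence to a filtered velocity shows that the Fourier coefficients $c_n$ of $C$ behave like $An^{-2-\beta}$ on average over windows of harmonics. This determines the leading singular term of $C$ at $\varphi=0$. The law holds term by term if, as those authors assume, the branch points of the level are bounded in number and contribute without correlation. For the Gaussian Elliptic ensembles it holds term by term with no such assumption, except for the one or two central levels, for which it is proved for $(c_n+c_{n+1})/2$.

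## I. Introduction

The subject of this paper is the motion of an eigenvalue $e(\varphi)$ of a random Hermitian matrix $H(\varphi)$ which has period $2\pi$ in the phase $\varphi$. With the mean spacing as unit of energy, the velocity correlation and its Fourier coefficients are

$$
C(\varphi)=\Big\langle\,\overline{e'(\varphi')\,e'(\varphi'+\varphi)}\,\Big\rangle=\sum_n c_ne^{in\varphi},\qquad c_n=n^2\langle|a_n|^2\rangle .
$$

Here $a_n$ are the Fourier coefficients of $e$, brackets stand for the ensemble average, and the bar for the mean over $\varphi'$. We write $c=C(0)$.

Guarneri *et al.* [1] found that in a stationary ensemble with repulsion exponent $\beta$,

$$
c_n\sim A\,n^{-2-\beta}.\tag{1.1}
$$

Consequently $C$ contains a term $\varphi^2\ln|\varphi|$, $|\varphi|^3$ or $|\varphi|^5$ for $\beta=1,2,4$. Their derivation, which they describe as largely heuristic, writes $a_n$ as a sum over the complex branch points (BPs) of $e$. Each term is evaluated asymptotically, different terms are taken to be uncorrelated, and the density of BPs is inferred from that of level spacings. The evaluation requires a BP at depth $\gamma\gg1/n$, whereas the average is dominated by $\gamma\approx1/n$. A rigorous version would therefore need uniform expansions at the BPs, as well as their joint statistics.

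Walker, Sánchez and Wilkinson [2] later related the non-analyticity to the density of avoided crossings. Explicit values of the singular coefficients are known; see the review [3]. For the unitary class, Smolyarenko and Simons [4] expressed the large-rank correlation function through a Fredholm determinant.

The proof below works at a single value of the phase. Instead of one coefficient $a_n$, which depends on the whole trajectory, we consider a smooth packet of harmonics near $1/\epsilon$. Such a packet is small unless the spacing at $\varphi=0$ is of order $\epsilon$. That event has probability of order $\epsilon^{1+\beta}$, and this is where the exponent comes from. To obtain the singularity we do not have to locate or count BPs or avoided crossings, expand around them, or assume them uncorrelated.

The ingredients are classical. The two-level reduction is the one by which Gaspard *et al.* [5] found the tail of the curvature distribution. Filters with vanishing moments come from wavelet analysis [6], and the scaling and monotonicity arguments from the theory of regular variation [7]. The passage from a tail to a singularity is familiar for characteristic functions [8].

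Section II contains the general argument. It proves the singularity (Theorem 1), and then (1.1) under the decorrelation assumption of Ref. [1] (Theorem 2). Section III verifies our hypotheses for the Gaussian Elliptic ensembles and proves (1.1) unconditionally for their non-central levels (Theorem 3). The Appendix evaluates $A$ for these ensembles. The rank is fixed in all limits.

## II. Fourier Analysis

Let $H(\varphi)$ have $N\ge2$ levels, a Kramers doublet counting as one, and let $e(\varphi)$ be the $j$-th in increasing order. An average over $j$ may be taken at the end. We suppose that the ensemble is stationary, that is, invariant under translations of $\varphi$, and that almost every realization is analytic on the strip $|{\rm Im}\,z|\le1$. Put

$$
M=1+\sup_{|{\rm Im}\,z|\le1}\|H'(z)\|.
$$

Then $e$ is Lipschitz, with $|e'|\le M$.

Let $g$ and $G$ be the distances from $e(0)$ to the nearest and the second nearest of the other levels ($G=\infty$ if $N=2$). Let $V$ be the $2\times2$ block of $H'(0)$ on the eigenvectors of $e(0)$ and its nearest neighbour, the lower level coming first. Set

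$$
u=V_{22}-V_{11},\qquad w=2|V_{12}|,\qquad v=\sqrt{u^2+w^2}.
$$

We write $\langle\cdot\rangle_y$ for the average conditional on $g=y$, and assume the following as $y\to0$.

**(H1) Level repulsion.** Near zero, $g$ has a density $p(y)\sim\kappa y^\beta$, with $\kappa,\beta>0$.

**(H2) Generic encounters.** Given $g=y$, the ratio $G/y$ tends to infinity in probability, and $(u,w)$ has a limit law which is not concentrated at $(0,0)$. Averages over that law are written $\langle\cdot\rangle_0$.

**(H3) Moments.** For some $q>\beta+3$, $\langle M^q\rangle$ is finite and $\langle M^q\rangle_y$ stays bounded.

These conditions give a precise form to the assumptions of Ref. [1]. There, crossings of three levels are neglected, the velocity scale of a narrow crossing is averaged independently of its width, and asymptotic formulae are averaged without a stated integrability condition.

Below, $K$ denotes nonrandom constants which do not depend on $\epsilon$, $x$ or $n$.

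### A. The filtered velocity

Take a real smooth function $f$ with compact support in $(0,\infty)$, and write $f(t)=\int\psi(s)e^{its}ds$. The function $\psi$ is a Schwartz function, and all its moments vanish because $f=0$ near the origin. Define

$$
W_\epsilon=\int e'(\epsilon s)\,\psi(s)\,ds=\sum_n in\,a_nf(\epsilon n).
$$

Stationarity makes different $a_n$ orthogonal, so that

$$
\langle|W_\epsilon|^2\rangle=\sum_n c_nf(\epsilon n)^2.\tag{2.1}
$$

We find the behaviour of the left side as $\epsilon\to0$ by dominated convergence in the variable $x=g/\epsilon$.

**The majorant.** Let $r=\min(g,1)/(3M)$. For complex $|z|\le r$, the spectrum of $H(z)$ lies within $Mr\le g/3$ of that of $H(0)$. In this disc the level is therefore isolated and analytic, and $|e(z)-e(0)|\le Mr$. By Cauchy's inequality, the $l$-th Taylor coefficient of $e'$ is at most $(l+1)Mr^{-l}$.

It follows that, on the whole real line, $e'(\varphi)$ differs from its Taylor polynomial of degree $k-1$ by at most $KM|\varphi/r|^k$. For $|\varphi|\le r/2$ this is seen by summing the series. For $|\varphi|>r/2$ one bounds $e'$ and the polynomial separately. Since $\psi$ annihilates polynomials, and since also $|W_\epsilon|\le KM$, we get for each fixed $k$

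$$
|W_\epsilon|\le KM\min(1,\epsilon/r)^k.\tag{2.2}
$$

In particular $|W_\epsilon|^2\le KB_\epsilon$, where

$$
B_\epsilon=M^2\min(1,\epsilon/r)^{q-2}.
$$

Fix a small $y_0>0$. By (H3), the event $g>y_0$ contributes $O(\epsilon^{q-2})=o(\epsilon^{1+\beta})$ to $\langle B_\epsilon\rangle$. For $g=\epsilon x\le y_0$, (H1) and (H3) give

$$
\epsilon^{-\beta}p(\epsilon x)\,\langle B_\epsilon\rangle_{\epsilon x}\le Kx^\beta\min(1,x^{2-q}),\tag{2.3}
$$

which is integrable over $x>0$.

**The limit.** Fix $x$ and condition on $g=\epsilon x$. First-order degenerate perturbation theory gives

$$
\frac{e(\epsilon s)-e(0)}{\epsilon}=\frac s2(V_{11}+V_{22})\pm\frac{\eta(s)-x}{2}+O\!\Big(M^2s^2\big(\epsilon+\epsilon/G\big)\Big),\tag{2.4}
$$

where $\eta(s)=\sqrt{(x+su)^2+s^2w^2}$, provided that $\epsilon(x+M|s|)\le G/10$.

To check the error term, first replace $H(\epsilon s)$ by $H(0)+\epsilon sH'(0)$. This moves the levels by at most $M\epsilon^2s^2$, because $\|H''\|\le M$ on the real axis. Then delete the block $E$ which couples the pair to the other levels. This moves each ordered level by at most $\|E\|^2/d$, where $d$ is the distance between the spectra of the two diagonal blocks [9]. Here $\|E\|\le M\epsilon|s|$ and $d\ge G/2$. The remaining $2\times2$ block gives the explicit terms.

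By (H2) and (H3), the error in (2.4) tends to zero in probability, uniformly on bounded sets of $s$. For all $s$ it is at most $3M|s|$. Now integrate (2.4) against $-\psi'$, which removes the affine terms. We find that $|W_\epsilon|$ converges in law to $\frac12|\int\eta'\psi\,ds|$. The second moments converge too, by $|W_\epsilon|\le KM$ and (H3). Dominated convergence, with the majorant (2.3), now yields

$$
\lim_{\epsilon\to0}\ \epsilon^{-1-\beta}\sum_nc_nf(\epsilon n)^2=\frac\kappa4\int_0^\infty x^\beta\,\Big\langle\Big|\int\eta'\psi\,ds\Big|^2\Big\rangle_0\,dx<\infty.\tag{2.5}
$$

The limit is positive if $f\ge0$ and $f\not\equiv0$. Indeed, as $x\to0$ we have $\eta'(s)\to v\,{\rm sgn}\,s$ boundedly, so $|\int\eta'\psi\,ds|$ tends to $(v/\pi)\int f(t)\,dt/t$.

### B. Scaling and the singularity

There is no need to compute the right side of (2.5). Every real test function is a difference of two squares $f^2$. Hence (2.5) says that the measures

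$$
\mu_\epsilon=\epsilon^{-1-\beta}\sum_{n>0}c_n\delta_{\epsilon n}
$$

converge vaguely on $(0,\infty)$ to a nonzero measure $\mu$. The identity $\mu_\epsilon(\lambda I)=\lambda^{-1-\beta}\mu_{\epsilon/\lambda}(I)$ shows that $\mu$ is homogeneous of degree $-1-\beta$. Therefore $d\mu=At^{-2-\beta}dt$ with $0<A<\infty$, and for every $\lambda>1$

$$
\sum_{n<m\le\lambda n}c_m\sim A\int_n^{\lambda n}t^{-2-\beta}dt\qquad(n\to\infty).\tag{2.6}
$$

Summing over dyadic windows gives

$$
T(t):=\sum_{m>t}c_m\sim \frac{A}{1+\beta}\,t^{-1-\beta}.
$$

Let $R(y)$ be $\cos y$ minus its Taylor terms of degree less than $1+\beta$. In the series $C(\varphi)=2\sum_{n>0}c_n\cos n\varphi$, the subtracted terms sum to an even polynomial $Q$, and

$$
C(\varphi)-Q(\varphi)=2\sum_{n>0}c_nR(n|\varphi|)=2\int_0^\infty T(y/|\varphi|)\,R'(y)\,dy .
$$

If $\beta$ is not an odd integer, we apply dominated convergence, using $T(t)\le Kt^{-1-\beta}$ and the absolutely convergent Mellin integral

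$$
\int_0^\infty y^{-1-\beta}R'(y)\,dy=-\frac{\pi}{2\,\Gamma(1+\beta)\cos(\pi\beta/2)} .
$$

If $\beta$ is odd, then $R'(y)=(-1)^{(\beta+1)/2}y^\beta/\beta!+O(y^{\beta+2})$ near zero. The range $|\varphi|<y<1$ then produces a logarithm, and the rest of the integral is $O(|\varphi|^{1+\beta})$. We have proved:

**Theorem 1.** *In a stationary analytic ensemble satisfying (H1)–(H3), Eq. (2.6) holds with a constant $0<A<\infty$. There is an even polynomial $Q$ of degree less than $1+\beta$ such that, as $\varphi\to0$,*

$$
C(\varphi)-Q(\varphi)\sim\frac{A\,|\varphi|^{1+\beta}}{\Gamma(2+\beta)}\times
\begin{cases}2(-1)^{(\beta-1)/2}\ln|\varphi|,&\beta\text{ an odd integer},\\[2pt] -\pi/\cos(\pi\beta/2),&\text{otherwise}.\end{cases}\tag{2.7}
$$

*In particular, $C$ is not smooth at $\varphi=0$.*

For $\beta=1,2,4$ the singular terms are

$$
A\varphi^2\ln|\varphi|,\qquad \frac{\pi A}{6}|\varphi|^3,\qquad-\frac{\pi A}{120}|\varphi|^5,
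$$

which are the three types predicted in Ref. [1]. It also follows that $\sum n^{2k-2}c_n$, the mean square of the $k$-th level derivative, is finite exactly when $2k<\beta+3$.

Ref. [1] shows separately, without stationarity or repulsion, that an analytic $C$ forces a strip free of BPs. This needs only one inequality. If $c_n\le Ke^{-2L|n|}$ and $L'<L$, then

$$
\Big\langle\sum_{n\ne0}|a_n|e^{L'|n|}\Big\rangle\le\sum_n\sqrt{c_n}\,e^{L'|n|}<\infty,
$$

so $e$ is almost surely analytic for $|{\rm Im}\,z|<L$.

### C. Individual Fourier coefficients

To pass from (2.6) to (1.1), one only has to exclude oscillations of $c_n$. Some further condition is necessary, as Section III will show. We check here that the one adopted in Ref. [1] is sufficient. BPs enter only because that condition is stated in terms of them.

Continue $e$ vertically from the real axis down to ${\rm Im}\,z=-1$, making a vertical cut below each BP $\varphi_l-i\gamma_l$ that is met in one period. Let $\delta_l(y)$ be the jump of $e$ across the $l$-th cut at depth $y$. The contribution of this cut to $a_n$ is

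$$
I_l(n)=\frac{e^{-in\varphi_l}}{2\pi i}\int_{\gamma_l}^1e^{-ny}\delta_l(y)\,dy .
$$

**(U) Uncorrelated BPs.** The number of these BPs is bounded by a constant, and $\big\langle\sum_{l\ne m}I_lI_m^*\big\rangle=o(n^{-4-\beta})$.

In Ref. [1] the number is treated as a constant and the cross terms are set to zero.

Define $r(\varphi)$ and $B_\epsilon(\varphi)$ as before, with $\varphi$ in place of $0$. No BP lies in the disc of radius $r(\varphi)$ around a real $\varphi$. Hence $r(\varphi)\le\gamma_l+1/n$ whenever $|\varphi-\varphi_l|\le1/n$. By stationarity and (2.3),

$$
\Big\langle M^2\max_l\,(1+n\gamma_l)^{2-q}\Big\rangle\le\frac n2\int_0^{2\pi}\langle B_{1/n}(\varphi)\rangle\,d\varphi=O(n^{-\beta}).\tag{2.8}
$$

The same estimate applies to a real crossing, with $\gamma_l=0$. Real crossings therefore have probability zero, and the continuation is well defined.

On the segment from $\varphi$ to $\varphi-iy$, the level moves continuously within $N$ discs of radius $My$ centred at the levels of $H(\varphi)$. It therefore moves by at most $2NMy$, and $|\delta_l(y)|\le4NMy$. Cauchy's theorem, applied to $e-e(0)$, gives $a_n=\sum_lI_l+O(Me^{-n})$. Under (U), then,

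$$
c_n=S(n)+o(n^{-2-\beta}),\qquad S(n)=n^2\Big\langle\sum_l|I_l(n)|^2\Big\rangle .
$$

Regard $n$ as a real variable. The bound on $\delta_l$, the bounded number of BPs and (2.8) give

$$
|S'(n)|\le Kn^{-3}\Big\langle M^2\sum_le^{-n\gamma_l}\Big\rangle=O(n^{-3-\beta}).
$$

Thus $|c_m-c_n|\le\big(K(\lambda-1)+o(1)\big)n^{-2-\beta}$ for $n<m\le\lambda n$. Inserting this in (2.6) and letting $\lambda\downarrow1$, we obtain:

**Theorem 2.** *If (U) holds in addition to the hypotheses of Theorem 1, then $c_n\sim An^{-2-\beta}$.*

## III. Gaussian Elliptic Ensembles

These are the stationary ensembles

$$
H(\varphi)=H_1\cos\varphi+H_2\sin\varphi,
$$

where $H_1$ and $H_2$ are independent copies of a GOE, GUE or GSE matrix ($\beta=1,2,4$).

### A. Small spacings

The matrix $H'(0)=H_2$ is independent of $H(0)=H_1$, and its law is unchanged on passing to the eigenbasis of $H_1$. Hence $V_{11}$ and $V_{22}$ have variance $c$. The variable $u$ and the $\beta$ real components of $2V_{12}$ are independent centred Gaussians of variance $2c$, and they are independent of $H_1$.

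The levels of $H_1$ have a joint density proportional to $\prod_{a<b}|e_a-e_b|^\beta\exp(-\sum_a e_a^2/2c)$ [10]. Treat separately the cases in which the nearest neighbour lies above or below $e(0)$. In each case take as coordinates $g$ and the $N-1$ levels other than that neighbour. After division by $g^\beta$, the density converges almost everywhere as $g\to0$ to a nonzero function of those levels. For $g\le1$ it has a Gaussian majorant.

Dominated convergence gives (H1). It also shows that the $N-1$ levels have a limiting conditional density, so they remain distinct in the limit and (H2) holds. Finally, $M\le1+2\|H_1\|+2\|H_2\|$, so the same majorant gives (H3) for every $q$. Theorem 1 therefore applies.

### B. Spectral correlations

Here monotonicity takes the place of (U). Expand $e(0)$ in Hermite polynomials of the entries of $H_1$, and let $\sigma_k^2$ be the mean square of its component of degree $k$. Mehler's formula [11] states that

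$$
\langle e(0)e(\varphi)\rangle=\sum_{k\ge0}\sigma_k^2\cos^k\varphi .
$$

It follows that, for $n\ge0$,

$$
\langle|a_n|^2\rangle=\sum_{k\equiv n\ ({\rm mod}\ 2)}\sigma_k^2\,2^{-k}\binom{k}{(k+n)/2},
$$

which does not increase when $n$ is replaced by $n+2$.

The $n$-th term of a monotone sequence lies between its means over $(n/\lambda,n]$ and $(n,\lambda n]$. Apply this to $\langle|a_n|^2\rangle+\langle|a_{n+1}|^2\rangle$, use (2.6), and let $\lambda\downarrow1$. The result is $c_n+c_{n+1}\sim2An^{-2-\beta}$.

It remains to compare even and odd harmonics. Since $H(\varphi+\pi)=-H(\varphi)$, the level of index $N+1-j$ is $\tilde e(\varphi)=-e(\varphi+\pi)$. Its filtered velocity $\tilde W_\epsilon$ satisfies

$$
\langle W_\epsilon\tilde W_\epsilon^*\rangle=-\sum_n(-1)^nc_nf(\epsilon n)^2.\tag{3.1}
$$

By (2.2) we have $|W_\epsilon\tilde W_\epsilon|\le KB_\epsilon$, so the majorant (2.3) applies again.

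Suppose that $|2j-N-1|\ge2$, so that $\tilde e$ is neither $e$ nor a neighbour of $e$. Given $g=\epsilon x$, the distance from $\tilde e(0)$ to the other levels then has a positive limit in law. By (2.2) applied to $\tilde e$, we get $\tilde W_\epsilon\to0$ in probability, and so (3.1) is $o(\epsilon^{1+\beta})$. Each parity therefore carries half of the sum (2.6), and the monotonicity argument applies to each parity separately. This proves:

**Theorem 3.** *Every level of a Gaussian Elliptic ensemble with $N\ge2$ satisfies (H1)–(H3), hence (2.7), and also $c_n+c_{n+1}\sim2An^{-2-\beta}$. If $|2j-N-1|\ge2$, then $c_n\sim An^{-2-\beta}$.*

The restriction on $j$ cannot simply be dropped. For the middle level at odd $N$ we have $\tilde e=e$, and all even $c_n$ vanish. For $N=2$ the spacing has period $\pi$, and all odd $c_n$ with $n>1$ vanish. In these cases (1.1) is false as it stands.

## IV. Conclusions

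Under (H1)–(H3), the singularity of the velocity correlation is fixed by the statistics of $H$ and $H'$ at one value of the phase. Correlations between different avoided crossings do not affect it. They matter only for the way the tail is shared among nearby harmonics, as the central levels of the Elliptic ensembles illustrate.

Two further topics of Ref. [1] lie outside these theorems. One is the universal scaling law at large rank, which that paper takes from earlier work; we have made no estimate uniform in $N$. The other is the application to Periodic Band Random Matrices, which rests there on a numerically observed distribution of avoided crossings.

## Appendix

We evaluate $A$ for the Elliptic ensembles. The value is not needed in the proofs above. Coefficients of this kind have been obtained before (see [3]), and no priority is claimed for it.

Write $(u,w)=v(\cos\theta,\sin\theta)$. By Section III A, the angle $\theta\in(0,\pi)$ is independent of $v$ and has density $Z^{-1}\sin^{\beta-1}\theta$. Moreover,

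$$
Z=\frac{\sqrt\pi\,\Gamma(\beta/2)}{\Gamma(\frac{\beta+1}2)},\qquad\langle v^{\beta+3}\rangle=\frac{(4c)^{(\beta+3)/2}\,\Gamma(\beta+2)}{\Gamma(\frac{\beta+1}2)} .
$$

Put $s_0=-(x/v)\cos\theta$ and $\gamma=(x/v)\sin\theta$. Then

$$
\eta(s)=v\sqrt{(s-s_0)^2+\gamma^2},\qquad x^\beta\sin^{\beta-1}\theta\,dx\,d\theta=v^{\beta+1}\gamma^{\beta-1}d\gamma\,ds_0 .
$$

At $t>0$, the Fourier transform of $s/\sqrt{s^2+\gamma^2}$ has modulus $2\gamma K_1(\gamma t)$, where $K_1$ is the modified Bessel function. Plancherel's identity in $s_0$ turns the right side of (2.5) into $A\int f(t)^2t^{-2-\beta}dt$, with

$$
A=\frac{\kappa\langle v^{\beta+3}\rangle}{2\pi Z}\int_0^\infty y^{\beta+1}K_1(y)^2\,dy .
$$

By formula 6.576.4 of [12], the integral equals $2^{\beta-1}\Gamma(\frac\beta2)\Gamma(1+\frac\beta2)^2\Gamma(2+\frac\beta2)/\Gamma(\beta+2)$. Therefore

$$
A=\alpha\,c^{(\beta+3)/2},\qquad\alpha=2^{2\beta+1}\pi^{-3/2}\,\Gamma(1+\tfrac\beta2)^2\,\Gamma(2+\tfrac\beta2)\,\kappa .
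$$

The law (1.1) thus takes the scaled form of Ref. [1], namely $c_n/\sqrt c\sim\alpha t^{-2-\beta}$ with $t=n/\sqrt c$. The rank and the level enter $\alpha$ only through $\kappa$.

As a check, take $N=2$ and units in which $c=1/2$. Then $g$ is the length of a standard Gaussian vector in $\mathbb R^{\beta+1}$. For GOE this gives $\kappa=1$ and $A=3/8$. For GUE it gives $\kappa=\sqrt{2/\pi}$ and $A=16/\pi^2$. By (2.7), the singular terms of $C/c$ are

$$
\frac34\,\varphi^2\ln|\varphi|\qquad\text{and}\qquad\frac{16}{3\pi}|\varphi|^3 ,
$$

in agreement with the exact solutions (A.6) and (A.8) of Ref. [1].
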